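# Distributed proximal subgradient algorithm with private non-convex constraints over time-varying networks: a sharp step-size condition for subanalytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers agents that minimize a sum of private non-smooth non-convex costs over the nonempty intersection of private, possibly non-convex, compact sets. The costs are locally Lipschitz, and the costs and sets are subanalytic. No constraint qualification and no common minimizer is assumed. Each iteration consists of a subgradient step, one round of doubly stochastic averaging over a uniformly connected time-varying network, and a proximal step. The step-sizes $\alpha_k$ decrease to zero and are not summable. We prove that all agents converge to the same feasible point if $\sum_k\alpha_k^{1+\beta}<\infty$ for every $\beta>0$ and if, at some iteration, the step-size and the disagreement are small enough. The last requirement is automatic for convex sets. The limit is critical on its stratum of the feasible set, and it satisfies the usual first-order conditions for convex sets or under the Mangasarian–Fromovitz condition. The step-size condition is also necessary: whenever it fails, a switching network prevents convergence on a convex problem with three agents. In particular, $\gamma=1$ is the only exponent in $(0,1]$ for which step-sizes $k^{-\gamma}$ work on the whole class.

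## I. Introduction

In networked learning, estimation and control, each node often has its own loss, regularizer and constraints. Any of them may be non-smooth and non-convex, as with ReLU networks, concave penalties, and sparsity, rank or distance constraints. The basic method alternates a local gradient step, averaging with neighbors, and a local proximal step. Jiang, Zeng, Sun and Chen [1] analyzed it over time-varying networks for smooth costs and one shared convex regularizer. With a constant step-size and $k$ communication rounds at iteration $k$, they obtained consensus and a vanishing stationarity residual. This leaves the question whether the agents settle on a single point, especially when the non-smooth terms are private and non-convex.

For centralized descent methods, convergence to a point follows from the Kurdyka–Łojasiewicz inequality [2]. Subgradient methods are not descent methods. On tame functions their bounded iterates approach the critical set [3]. Lai and Song [4] proved convergence to a point for bounded unconstrained subgradient sequences with decreasing step-sizes of order $1/k$, and rates are studied in [5]. Several non-convex constraints cause difficulties even without a cost. For alternating projections between two semialgebraic sets, [6] proves that the iterates locally approach the intersection, and [7] obtains a limit under an additional regularity condition.

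In the distributed setting, private convex sets are treated in [8] under an interior-point condition and in [9] under a linear error bound. Both use convex costs and the classical conditions $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$. Smooth non-convex costs with a shared convex set are treated in [10], [11], and unconstrained non-smooth costs in [12]. Their general guarantees concern the set of stationary points. Private non-convex regularizers are allowed in [13] on a fixed graph, where the constant-step method is a descent method for a penalized problem. On a time-varying graph the penalty changes at every iteration, so this descent property is lost.

This paper makes three contributions.

- For locally Lipschitz subanalytic costs and compact subanalytic private sets, we prove that the whole sequence converges once the agents are close to consensus and the step-size is small. This requires $\sum\alpha_k^{1+\beta}<\infty$ for a problem-dependent $\beta>0$, and one communication round per iteration. The agents may start near any feasible point, however far from optimal. We also give first-order conditions for the limit and prove that local minimizers are stable.
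- Among non-summable step-sizes decreasing to zero, we characterize those that work for every such problem: $\sum\alpha_k^{1+\beta}<\infty$ for all $\beta>0$. Square-summability is insufficient even for linear costs and convex sets.
- We construct a Lyapunov function around every feasible point that replaces the squared distance of convex analysis. Its radius of validity depends subanalytically on the point, which lets us chain these local functions along an entire trajectory.

The closest convergence result is [4], which concerns one agent without constraints. The idea of controlling projections by a function whose gradient is tangent to the sets is due to Kirchheim, Kopecká and Müller [14] for linear subspaces. Our construction also uses techniques from Lipschitz stratification [15].

Section II collects the preliminaries, and Section III states the problem and the algorithm. Section IV proves convergence. Section V proves necessity of the step-size condition, and Section VI concludes.

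## II. Preliminaries

### A. Mathematical notations & graph theory

Norms are Euclidean, and $[t]_+=\max\{t,0\}$. For a scalar or vector $w$, put $\ell(w)=\log(1/\|w\|)$, with $w\ell(w)=0$ at $w=0$. We write $\partial\varphi$ for the Clarke subdifferential, $N_Y$ for the limiting normal cone of a set $Y$, $\iota_Y$ for its indicator function, and $T_xS$ for the tangent space of a manifold $S$. The letters $c,C$ denote positive constants that may change from line to line.

The graph of a nonnegative matrix $A=[a_{ij}]\in\mathbb R^{m\times m}$ has the edge $\{i,j\}$ when $a_{ij}+a_{ji}>0$. The matrix acts blockwise on stacked vectors $\mathbf x=(x_1,\dots,x_m)\in\mathbb R^N$, where $N=mn$. Let $P_A$ be the orthogonal projection that averages the blocks within each connected component of the graph. If $A$ is doubly stochastic, then $AP_A=P_AA=P_A$. For $p\in\mathbb R^n$, write $\mathbf p=(p,\dots,p)$.

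### B. Proximal operator

Let $h=r+\iota_Y$, where $r$ is locally Lipschitz and $Y$ is nonempty and compact. The set
$$\operatorname{prox}_{\alpha,h}(v)=\operatorname*{argmin}_x\Big\{h(x)+\frac1{2\alpha}\|x-v\|^2\Big\}$$
is nonempty. By the sum rule [16, Ch. 10], each of its elements $x^+$ satisfies
$$v-x^+=\alpha u+\nu,\qquad u\in\partial r(x^+),\quad \nu\in N_Y(x^+).\tag{1}$$

### C. Subanalytic sets and functions

*Definable* means globally subanalytic. We call a function on $\mathbb R^n$ *subanalytic* if its restriction to every ball is definable. Semialgebraic and real-analytic functions are examples. We use the following standard facts [17].

- First-order constructions preserve definability, and definable sets and maps admit $C^2$ cell decompositions.
- The frontier $\operatorname{fr}S=\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$. The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$.
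- A positive definable function of $\varepsilon\in(0,1)$ exceeds some power $\varepsilon^M$ near zero.
- If continuous definable functions $\varphi,\psi\ge0$ on a compact set have the same zeros, then $\varphi^J\le C\psi$ for some integer $J\geq1$ (the Łojasiewicz inequality).

**Proposition II.1** (projection formula [18]). *Let $\varphi$ be locally Lipschitz and subanalytic, and let $Y$ be compact and definable. Then $Y$ has a finite partition into definable $C^1$ manifolds $S$ on which $\varphi$ is $C^1$ and*
$$\langle s,w\rangle=D(\varphi|_S)(x)w,\qquad\langle\nu,w\rangle=0$$
*for all $x\in S$, $w\in T_xS$, $s\in\partial\varphi(x)$ and $\nu\in N_Y(x)$.*

A *cylinder* in $\mathbb R^d\times\mathbb R$ is either the graph of a definable function over a definable base (*thin*), or the open band between two such graphs, possibly infinite (*fat*).

**Proposition II.2** (preparation theorem [15], [19]; see [20, Theorem 2.4]). *Given finitely many definable functions on a definable set $E\subset\mathbb R^d\times\mathbb R$, there is a finite partition of $E$ into cylinders, compatible with any given finite collection of definable subsets, with the following property. Each fat cylinder has a definable center $\theta(y)$, whose graph does not meet the cylinder, such that each given function has the form*
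$$\varphi(y,t)=a(y)|t-\theta(y)|^{\lambda}\,U\big(a_1(y)|t-\theta(y)|^{\lambda_1},\dots,a_j(y)|t-\theta(y)|^{\lambda_j}\big)\tag{2}$$
*on it. The coefficients are definable and the exponents are rational. The arguments of $U$ are bounded, and $U$ is analytic and nonzero near the closure of their range.*

## III. Problem Description and Distributed Solver

A network of $m$ agents seeks to solve
$$\min_{x\in X}\ f(x)=\sum_{i=1}^m\big(g_i(x)+r_i(x)\big),\qquad X=\bigcap_{i=1}^mX_i.\tag{3}$$
Only agent $i$ knows the cost $g_i$, the regularizer $r_i$ and the set $X_i\subset\mathbb R^n$. Put $h_i=r_i+\iota_{X_i}$.

**Assumption III.1.** The functions $g_i,r_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz and subanalytic. The sets $X_i$ are compact and definable, and $X\ne\emptyset$.

Starting from $x_{i,1}\in X_i$, agent $i$ computes, for $k=1,2,\dots$,
$$\begin{aligned}
q_{i,k}&=x_{i,k}-\alpha_ks_{i,k},\qquad s_{i,k}\in\partial g_i(x_{i,k}),\\
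v_{i,k}&=\textstyle\sum_{j}a_{ij}(k)\,q_{j,k},\\
x_{i,k+1}&\in\operatorname{prox}_{\alpha_k,h_i}(v_{i,k}).
\end{aligned}\tag{4}$$
A *run* is any sequence generated by (4), with arbitrary selections. Its disagreement is $D_k=\max_{i,j}\|x_{i,k}-x_{j,k}\|$.

**Assumption III.2.** Each $A_k=[a_{ij}(k)]$ is doubly stochastic, and its diagonal entries and nonzero entries are at least $\eta>0$. The union of the graphs of any $B$ consecutive matrices is connected.

**Assumption III.3.** The step-sizes are positive and non-increasing, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.

**Remark III.1.** Iteration (4) has the three stages of the algorithm in [1], with one communication round. With private regularizers, a constant step-size need not give consensus even under exact averaging. For $r_1(x)=x$, $r_2(x)=-x$ and inactive constraints, the two proximal outputs differ by $2\alpha$.

**Remark III.2.** For non-convex sets, some closeness to consensus must be assumed. Take zero costs, $X_1=\{0,10\}$, $X_2=\{1,10\}$ and exact averaging. Agents started at $0$ and $1$ never move.

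## IV. Main Result

The proof has three parts. We first construct functions whose gradients act in a prescribed way on finitely many definable quantities. We then derive a one-step inequality near each feasible point. Finally, we chain these inequalities along a run.

A *test* $\mathcal T$ on a definable set $E$ consists of a finite partition of $E$ into definable $C^1$ manifolds, called pieces, and finitely many definable functions that are $C^1$ on each piece. For $K\ge1$, a vector $\xi$ is a *$K$-dilation* at $z\in E$ if it is tangent to the piece containing $z$ and
$$|\dot\varphi-\varphi\,\ell(\varphi)|\le K|\varphi|\tag{5}$$
at $z$ for every function $\varphi$ of the test. Here the dot denotes differentiation along $\xi$.

The $K$-dilations at a point form a convex set. A test is refined by subdividing pieces and adding functions, and a dilation for a refinement is a dilation for the original test. Finitely many tests have a common refinement. If the components of a vector function $w$ belong to the test, then boundedness of $t\log t$ on $(0,1]$ gives
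$$\dot w=w\,\ell(w)+O(K\|w\|).\tag{6}$$

The first lemma shows that dilations lift through definable maps.

**Lemma IV.1.** *Let $\mathcal T$ be a test on $E$, and let $\pi:E\to\mathbb R^d$ be definable and $C^1$ on its pieces. There are a test $\mathcal T'$ on $\mathbb R^d$ and a constant $C$ such that, for every $z\in E$ and $K\ge1$, every $K$-dilation $\xi'$ at $\pi(z)$ equals $D\pi(z)\xi$ for some $CK$-dilation $\xi$ at $z$.*

*Proof.* Identify $E$ with the graph of $\pi$, and extend the test to the ambient space. By removing coordinates one at a time, it suffices to treat $\pi(y,t)=y$.

Apply Proposition II.2 compatibly with the pieces. Choose $\mathcal T'$ so that every base is a union of pieces. Include among its functions the finite boundary functions of the cylinders, the centers, the coefficients in (2), and the restrictions of the given functions to the thin cylinders, all extended by zero. The part of a cylinder over a piece of $\mathcal T'$ is then a $C^1$ manifold inside one piece of $\mathcal T$.

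On a thin cylinder, lift $\xi'$ to the graph. Then (5) holds by the choice of $\mathcal T'$.

On a fat cylinder, set $\dot y=\xi'$ and $\dot t=\dot\theta+(t-\theta)\ell(t-\theta)$. Logarithmic differentiation shows that each monomial $a|t-\theta|^\lambda$ satisfies (5). This remains true when $a(y)=0$, since then $\dot a=0$. The arguments of $U$ are bounded monomials, so their derivatives are $O(K)$. Hence $\dot U/U=O(K)$ and $\ell(U)=O(1)$. The product (2) therefore satisfies (5) with constant $CK$. ∎

We now introduce a parameter $p\in\mathbb R^n$. A *family* is a definable set $S\subset\mathbb R^n\times\mathbb R^d$ with fibers $S_p$, and its *dimension* is $\max_p\dim S_p$. Constants $c,C$ never depend on $p$.

A family in $\mathbb R^N$ is a *regular graph* of dimension $k$ if, after a permutation of coordinates, $S_p=\gamma(\Omega_p)$. Here $\Omega_p\subset\mathbb R^k$ is open and possibly empty, and $\gamma(y)=(y,\psi(p,y))$ is definable and $C^2$ in $y$, with
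$$\|D\gamma(y)\|\le C,\qquad\|D^2\gamma(y)\|\le C/\operatorname{dist}(y,\mathbb R^k\setminus\Omega_p).\tag{7}$$
For $k=0$, this means that each fiber has at most one point. The next lemma is a parametric form of a known decomposition [21].

**Lemma IV.2.**

*(a) Let finitely many definable functions $\varphi(p,y)$ be $C^1$ in $y$ on a family of open subsets of $\mathbb R^k$, $k\ge1$. There is a family $\Lambda$ of nonempty closed sets, of dimension less than $k$, such that*
$$\|\nabla_y\varphi\|\operatorname{dist}(y,\Lambda_p)\le C|\varphi|.$$

*(b) A family of dimension $k$ is the union of finitely many regular graphs of dimension $k$ and a family of smaller dimension.*

*Proof.* (a) Prepare the functions with respect to each coordinate $y_j$ in turn. Let $\Lambda_p$ be the closure of the union of the origin, the fibers of the thin cylinders, and the fibers of the graphs of the centers. On a thin cylinder the distance is zero. On a fat cylinder, (2) gives $|\partial_j\varphi|\,|y_j-\theta|\le C|\varphi|$, and $|y_j-\theta|\ge\operatorname{dist}(y,\Lambda_p)$.

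(b) Outside a family of smaller dimension, the fibers are $k$-dimensional $C^2$ manifolds. Partition them according to which coordinate $k\times k$ minor of a basis of the tangent space is largest in absolute value. On each part, the tangent spaces are graphs of uniformly bounded linear maps over those $k$ coordinates.

Take a cell decomposition with $p$ first and those coordinates next. Up to a family of smaller dimension, it expresses the part as finitely many $C^2$ graphs with bounded first derivatives. For $k\ge1$, apply (a) to these derivatives and remove $\Lambda_p$ from the domains. This gives (7). ∎

For a test on $\mathbb R^n\times\mathbb R^N$, we call $\xi\in\mathbb R^N$ a dilation at $(p,x)$ if $(0,\xi)$ is one. We always refine such tests so that the pieces are cells, with the coordinates of $p$ first. Then $\xi$ is tangent to the fiber of the piece.

A *logarithmic bound* is a function $K(p)=\ell(\rho_0(p))$ with $\rho_0:\mathbb R^n\to(0,1/3]$ definable. Maxima and positive integer multiples of logarithmic bounds are again logarithmic bounds.

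**Proposition IV.1.** *For every test on $\mathbb R^n\times\mathbb R^N$, there are a logarithmic bound $K$ and differentiable functions $V_p:\mathbb R^N\to\mathbb R$ such that $\nabla V_p(x)$ is a $K(p)$-dilation at $(p,x)$ for all $p$ and $x$.*

*Proof.* Call a family $Z$ with $0\in Z_p$ *admissible* if, for every test, there are a logarithmic bound $K$ and differentiable functions $V_p$ such that $\nabla V_p(x)$ always lies within distance $K(p)\operatorname{dist}(x,Z_p)$ of a $K(p)$-dilation. We must show that the family $Z_p=\mathbb R^N$ is admissible.

*Step 1: the family $Z_p=\{0\}$ is admissible.* Add the coordinates of $x$ to the test and apply Lemma IV.1 to $(p,x)\mapsto p$. For the resulting test on $\mathbb R^n$, the zero vector is a $K(p)$-dilation at $p$, where $K(p)$ is the maximum of $\log3$ and the numbers $|\ell(\varphi(p))|$ with $\varphi(p)\ne0$. This is a logarithmic bound.

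Lifting gives a $CK$-dilation $\xi$ at every $(p,x)$, and $\xi=x\ell(x)+O(K\|x\|)$ by (6). Thus $V_p(x)=\frac12\|x\|^2\ell(x)$ has the required property.

We next prove, by induction on the dimension $k$ of a family $S$, that $Z\cup S$ is admissible whenever $Z$ is. This will finish the proof. By Lemma IV.2(b), we may assume that $S$ is one regular graph. Fix a test $\mathcal T$ and suppress $p$ from the notation. Empty fibers of $S$ need no modification. Put $d(x)=\operatorname{dist}(x,S)$.

*Step 2: projection onto $S$.* Let $\delta_1(x)=\operatorname{dist}(x,Z\cup\operatorname{fr}S)$. Following $\gamma$ along a shortest segment to the complement of $\Omega$ gives
$$\delta_1(\gamma(y))\le C\operatorname{dist}(y,\mathbb R^k\setminus\Omega).$$
Fix a small $c_0\in(0,1/4)$ and suppose $d(x)<c_0\delta_1(x)$. A nearest point of $\overline S$ then lies in $S$; call it $\gamma(y_0)$. The ball $\|y-y_0\|\le3c_0\delta_1(x)$ lies in $\Omega$ and contains the parameters of all nearest points. By (7), the Hessian $H$ of $\frac12\|\gamma(y)-x\|^2$ satisfies $H\succeq(1-Cc_0)I\succeq I/2$ on this ball.

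The nearest point $\pi(x)$ is therefore unique. By the implicit function theorem it is $C^1$, with $D\pi=D\gamma\,H^{-1}D\gamma^{\top}$. In particular, $D\pi(x)$ is symmetric and uniformly bounded, has range $T_{\pi(x)}S$, and annihilates $x-\pi(x)$. For $k=0$, these statements hold with $\pi$ constant.

*Step 3: use of the induction hypothesis.* Extend $\pi$ by the identity outside $\{d<c_0\delta_1\}$. Refine $\mathcal T$ to a test $\mathcal T_0$ in which this region is a union of pieces and the components of $x-\pi(x)$ are among the functions. By (6), every $CK$-dilation $\xi$ for $\mathcal T_0$ in the region satisfies
$$\xi=D\pi(x)\xi+(x-\pi(x))\,\ell(d)+O(Kd).\tag{8}$$
Apply Lemma IV.1 to $(p,x)\mapsto(p,\pi(x))$. Refine the resulting test to a test $\mathcal T_1$ in which $S$ is a union of pieces.

Let $\Lambda\subset\mathbb R^k$ contain the boundaries of the preimages under $\gamma$ of the pieces of $\mathcal T_1$. Off these boundaries, the functions $\varphi\circ\gamma$, for $\varphi$ in $\mathcal T_1$, are $C^1$. Add to $\Lambda$ the exceptional set that Lemma IV.2(a) provides for them. For $k=0$, take $\Lambda=\emptyset$. Put
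$$Z'=Z\cup\operatorname{fr}S\cup\gamma(\Lambda\cap\Omega),\qquad\delta(x)=\operatorname{dist}(x,Z')\le\delta_1(x).$$
The added families have dimension less than $k$, so $Z'$ is admissible. Let $V'$ and $K$ correspond to $Z'$ and a common refinement of $\mathcal T_0$ and $\mathcal T_1$.

Let $q=\gamma(y)$ satisfy $\delta(q)>0$. A neighborhood of $q$ in $S$ lies in one piece of $\mathcal T_1$. The segment argument of Step 2 gives $\delta(q)\le C\operatorname{dist}(y,\Lambda)$. Hence the gradient along $S$ of each function $\varphi$ of $\mathcal T_1$ has norm at most $C|\varphi(q)|/\delta(q)$.

Let $Y(q)$ be the orthogonal projection of $\nabla V'(q)$ onto $T_qS$. Dilations at $q$ lie in $T_qS$, so $Y(q)$ differs from a $K$-dilation by a tangent vector of norm at most $K\delta(q)$. By the gradient bound, $Y(q)$ is itself a $CK$-dilation for $\mathcal T_1$.

*Step 4: a better function near $S$.* On the open set $\mathcal U=\{d<c_0\delta\}$, define
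$$W=V'\circ\pi+\tfrac12d^2\ell(d).$$
For $x\in\mathcal U$ and $q=\pi(x)$, lift $Y=Y(q)$ to a $CK$-dilation $\xi$ for $\mathcal T_0$ with $D\pi(x)\xi=Y$. Applying $D\pi(x)$ to (8) gives $D\pi(x)Y=Y+O(Kd)$. By the symmetry of $D\pi$ and by (8),
$$\nabla W(x)=D\pi(x)Y+(x-q)\big(\ell(d)-\tfrac12\big)=\xi+O(Kd).\tag{9}$$

If $d(x)\le c_0\delta(x)/2$, the segment $[q,x]$ lies in $\mathcal U$ and projects to $q$. On this segment, both $\nabla W$ and $\nabla V'$ are within $O(K\delta(x))$ of dilations. By (8), their components along the segment differ by $O(K\delta(x))$. Since $W(q)=V'(q)$,
$$|W(x)-V'(x)|\le CK\delta(x)^2.\tag{10}$$

*Step 5: gluing.* On $\{\delta>0\}$ there is a smooth function $\tilde\delta$ with $\delta/C\le\tilde\delta\le\delta$ and $\|\nabla\tilde\delta\|\le C$, where $C$ depends only on $N$ [22, Ch. VI]. A smooth cutoff of $d^2/\tilde\delta^2$ gives a $C^1$ function $\chi:\{\delta>0\}\to[0,1]$ such that
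$$\chi=1\ \text{ if } d<c\delta,\qquad\chi=0\ \text{ if } d\ge c_0\delta/2,\qquad\|\nabla\chi\|\le C/\delta.$$
Set $V=V'+\chi(W-V')$ on $\mathcal U$ and $V=V'$ elsewhere.

Where $\delta=0$, (10) shows that $V$ is differentiable with $\nabla V=\nabla V'$, which is a dilation. Where $d<c\delta$, (9) applies. At all other points $d\ge c\delta$, and
$$\nabla V=(1-\chi)\nabla V'+\chi\nabla W+(W-V')\nabla\chi.$$
By (9), (10) and convexity, this vector is within $O(K\delta)$ of a $CK$-dilation. In every case the error is at most $CK\min\{d,\delta\}\le CK\operatorname{dist}(x,Z\cup S)$. This completes the induction. ∎

We return to algorithm (4), under Assumptions III.1–III.3. Define
$$G(\mathbf x)=\sum_ig_i(x_i),\qquad R(\mathbf x)=\sum_ir_i(x_i),\qquad F=G+R,\qquad\mathbf X=\prod_iX_i.$$
Dividing the costs and regularizers by a constant and multiplying the step-sizes by it leaves the runs unchanged. We may therefore assume that the stacked subgradients of the $g_i$, and of the $r_i$, have norm at most one on $\mathbf X$.

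A *move* is a tuple $(\alpha,A,\mathbf x,\mathbf s,\mathbf u,\mathbf x^+)$ such that $\alpha\in(0,1]$, $A$ satisfies the first sentence of Assumption III.2, $\mathbf x,\mathbf x^+\in\mathbf X$, $\|\mathbf s\|,\|\mathbf u\|\le1$, and
$$\boldsymbol\nu:=A\mathbf q-\alpha\mathbf u-\mathbf x^+\in\prod_iN_{X_i}(x_i^+),\qquad\text{where }\mathbf q=\mathbf x-\alpha\mathbf s.$$
The set of moves is definable and does not depend on the costs. Put
$$\mathbf y=(I-P_A)\mathbf q,\qquad\mathbf b=(I-A)\mathbf y,\qquad e=\alpha+\|\mathbf y\|+\|\boldsymbol\nu\|.$$
Then
$$\mathbf x-\mathbf x^+=\alpha(\mathbf s+\mathbf u)+\mathbf b+\boldsymbol\nu=O(e).\tag{11}$$
By (1), each iteration of (4) with $\alpha\le1$ is a move with $s_i\in\partial g_i(x_i)$ and $u_i\in\partial r_i(x_i^+)$. We attach the subscript $k$ to the quantities of iteration $k$, and write $F_k=F(\mathbf x_k)$ and $d_k=\min_{p\in X}\|\mathbf x_k-\mathbf p\|$.

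**Lemma IV.3.**

*(a) Every move satisfies $\|\mathbf y\|^2-\|A\mathbf y\|^2\ge c\|\mathbf y\|^2$.*

*(b) Every iteration satisfies $e\le C(\alpha+\|\mathbf y\|)\le C(\alpha+\|\mathbf x-\mathbf p\|)$ for all $p$.*

*(c) There is an integer $J\ge1$ such that $d_k^J\le CD_k^2\le C\sum_{l=k}^{k+B-1}e_l^2$.*

*Proof.* (a) The left side equals $\frac12\sum_{i,j,l}a_{ij}a_{il}\|y_j-y_l\|^2$. The terms with $l=i$ control the difference across every edge, and $\mathbf y$ has mean zero on each component.

(b) Let $\mathbf v=A\mathbf q$. Comparing $\mathbf x^+$ with $\mathbf x$ in the proximal problem gives
$$\|\mathbf x^+-\mathbf v\|^2\le\|\mathbf x-\mathbf v\|^2+C\alpha\|\mathbf x^+-\mathbf x\|.$$
Hence $\|\mathbf x^+-\mathbf v\|\le\|\mathbf x-\mathbf v\|+C\alpha\le C(\alpha+\|\mathbf y\|)$, which bounds $\boldsymbol\nu$. The second inequality follows from $\mathbf y=(I-P_A)(\mathbf q-\mathbf p)$.

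(c) The first inequality is the Łojasiewicz inequality on $\mathbf X$. For the second, an edge $\{i,j\}$ present at time $l$ satisfies $\|x_{i,l}-x_{j,l}\|\le Ce_l$. Now use (11) and the connectivity of the union graph. ∎

The next lemma shows that averaging and the constraints dissipate any function whose gradient is a dilation.

**Lemma IV.4.** *There are a test $\mathcal T_*$ on $\mathbb R^N$ and a constant $C_*$, depending only on the sets $X_i$ and on $\eta$, with the following property. Let $V$ be differentiable, with a locally bounded gradient that is everywhere a $K$-dilation for $\mathcal T_*$. Then every move with $\ell(e)\ge C_*K$ satisfies*
$$V(\mathbf x)-V(\mathbf x^+)\ge\alpha\int_0^1\langle\mathbf s+\mathbf u,\nabla V(\mathbf z)\rangle\,dt+e^2-\alpha^{3/2},\tag{12}$$
*where $\mathbf z=(1-t)\mathbf x+t\mathbf x^+$.*

*Proof.* Consider the definable set of pairs formed by a move and a number $t\in[0,1]$. Choose a test on it such that, on each piece, $P_A$ is constant and each $x_i^+$ stays in one manifold of Proposition II.1 for $X_i$. Take as its functions the components of $\mathbf y$, $\mathbf z-\mathbf q$ and $\mathbf z-\mathbf x^+$. Let $\mathcal T_*$ be given by Lemma IV.1 for the map $\mathbf z$.

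For each $t$, lift $\nabla V(\mathbf z)$ to a $CK$-dilation, so that $\dot{\mathbf z}=\nabla V(\mathbf z)$. Each of the three vectors $w$ just listed has norm $O(e)$, so (6) gives
$$\dot w=w\,\ell(e)+O(Ke).\tag{13}$$
Proposition II.1 gives $\langle\boldsymbol\nu,\dot{\mathbf x}^+\rangle=0$. Since $P_A\mathbf b=0$, we also have $\langle\mathbf b,\dot{\mathbf q}\rangle=\langle\mathbf b,\dot{\mathbf y}\rangle$. Therefore
$$\langle\mathbf b+\boldsymbol\nu,\dot{\mathbf z}\rangle=\ell(e)\big[\langle\mathbf b,\mathbf y+\mathbf z-\mathbf q\rangle+\langle\boldsymbol\nu,\mathbf z-\mathbf x^+\rangle\big]+O(Ke^2).$$
By (11), $\mathbf z-\mathbf q=-t(\mathbf b+\boldsymbol\nu)+O(\alpha)$ and $\mathbf z-\mathbf x^+=(1-t)(\mathbf b+\boldsymbol\nu)+O(\alpha)$. The integral of the bracket over $t$ is thus
$$\tfrac12\big(\|\mathbf y\|^2-\|A\mathbf y\|^2+\|\boldsymbol\nu\|^2\big)+O(\alpha e)\ge ce^2-C\alpha^2,$$
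by Lemma IV.3(a). As $0<\ell(e)\le\ell(\alpha)$,
$$\int_0^1\langle\mathbf b+\boldsymbol\nu,\nabla V(\mathbf z)\rangle\,dt\ge(c\,\ell(e)-CK)e^2-C\alpha^2\ell(\alpha).$$
For large $C_*$, the right side is at least $e^2-\alpha^{3/2}$. Together with (11), this proves (12). ∎

We can now state the inequality that takes the place of convexity. The individual costs enter it only through their sum, which is why no common minimizer is needed.

**Proposition IV.2.** *There are a definable function $\rho:X\to(0,1)$ and functions $V_p$, $p\in X$, with the following property. For every iteration with $\alpha\le\rho(p)$ and $\|\mathbf x-\mathbf p\|\le\rho(p)$,*
$$\|\mathbf w-\mathbf p\|^2\le V_p(\mathbf w)\le\|\mathbf w-\mathbf p\|\qquad\text{for }\mathbf w\in\{\mathbf x,\mathbf x^+\},\tag{14}$$
*and, with $\Psi=F(\mathbf x)-f(p)$,*
$$V_p(\mathbf x^+)+\tfrac12e^2+\alpha[\Psi]_+\le V_p(\mathbf x)+\alpha[-\Psi]_+^{1/2}+C\alpha^{4/3}.\tag{15}$$

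*Proof.* Consider the definable set of triples formed by $p\in X$, an iteration, and $t\in[0,1]$. Choose a test on it such that, on each piece, $x_i$ and $x_i^+$ stay in single manifolds of Proposition II.1 for $g_i$ and $r_i$ respectively, and $p$ stays in a manifold on which $f$ is $C^1$. Take as its functions the components of $\mathbf z-\mathbf x$ and $\mathbf z-\mathbf x^+$, and
$$\Phi=G(\mathbf x)+R(\mathbf x^+)-f(p)=\Psi+O(e).$$
Apply Lemma IV.1 to the map $(p,\mathbf z)$. Refine the resulting test by $\mathcal T_*$ and by the components of $\mathbf z-\mathbf p$. Proposition IV.1 provides $K=\ell(\rho_0)$ and $V_p$, which we normalize by $V_p(\mathbf p)=0$. By (6),
$$\nabla V_p(\mathbf z)=(\mathbf z-\mathbf p)\,\ell(\mathbf z-\mathbf p)+O(K\|\mathbf z-\mathbf p\|).\tag{16}$$
Thus the gradient is locally bounded, and
$$V_p(\mathbf z)=\tfrac12\|\mathbf z-\mathbf p\|^2\big(\ell(\mathbf z-\mathbf p)+O(K)\big).$$

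Let $\rho$ be a large integer power of $\rho_0$. By Lemma IV.3(b), the quantities $e$, $\Phi$, $\mathbf x-\mathbf p$ and $\mathbf x^+-\mathbf p$ are all $O(\rho(p))$. For a large enough power, their $\ell$-values exceed any prescribed multiple of $K(p)$. This gives (14) and makes (12) applicable.

For each $t$, lift $(0,\nabla V_p(\mathbf z))$ to the set of triples. Since $\dot p=0$, Proposition II.1 gives $\dot\Phi=\langle\mathbf s,\dot{\mathbf x}\rangle+\langle\mathbf u,\dot{\mathbf x}^+\rangle$. Estimate (13) holds for $\mathbf z-\mathbf x$ and $\mathbf z-\mathbf x^+$. Hence
$$\begin{aligned}
\langle\mathbf s+\mathbf u,\nabla V_p(\mathbf z)\rangle&=\Phi\big(\ell(\Phi)+O(K)\big)+O(e\,\ell(e))\\
&\ge[\Phi]_+-[-\Phi]_+^{1/2}-C\sqrt e\\
&\ge[\Psi]_+-[-\Psi]_+^{1/2}-C\sqrt e.
\end{aligned}$$
Insert this into (12) and use Young's inequality $C\alpha\sqrt e\le\frac12e^2+C'\alpha^{4/3}$. This proves (15). ∎

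The radius $\rho$ may have infimum zero. Definability nevertheless gives a cover of $X$ with polynomial control.

**Lemma IV.5.** *There are an integer $M\geq1$ and $\bar\varepsilon\in(0,1)$ such that, whenever $0<\varepsilon\le\bar\varepsilon$ and $\min_{p\in X}\|\mathbf x-\mathbf p\|\le\varepsilon^M$, there exist $p\in X$ and $\tau$ with*
$$\varepsilon^M\le\tau\le\min\{\varepsilon,\rho(p)\},\qquad\|\mathbf x-\mathbf p\|\le\tau^{12}.\tag{17}$$

*Proof.* Fix $\varepsilon\in(0,1)$. The open balls with centers $\mathbf p$ and radii $\min\{\varepsilon,\rho(p)\}^{12}$ cover the compact set $\{\mathbf p:p\in X\}$. A finite subcover shows that the assertion holds with both occurrences of $\varepsilon^M$ replaced by some $\mu\in(0,1)$, and hence by any smaller positive number. The supremum of such $\mu$ is a positive definable function of $\varepsilon$. It therefore exceeds some power $\varepsilon^M$ near zero. ∎

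Define
$$M'=M(J+12),\qquad\beta=\frac1{4M'},\qquad\varepsilon_k=\alpha_k^{1/M'},\qquad t_k=\sum_{j<k}\alpha_j.$$
Call an index $k$ *good* if $d_k\le\varepsilon_k^M$. The next proposition shows that a nearly feasible run reaches another good index with almost no increase in cost.

**Proposition IV.3.** *After decreasing $\bar\varepsilon$, the following holds. If $\varepsilon_k\le\varepsilon\le\bar\varepsilon$ and $d_k\le\varepsilon^M$, there are a good index $l>k$ and $p\in X$ such that*
$$t_l-t_k\le1,\qquad F_l\le F_k+\varepsilon(t_l-t_k),\qquad\|\mathbf x_j-\mathbf p\|\le\varepsilon\quad(k\le j\le l).$$

*Proof.* Choose $p$ and $\tau$ by (17) for $\mathbf x_k$, and put $\Psi_j=F_j-f(p)$. For $j\ge k$ we have $\alpha_j\le\varepsilon^{12M}\le\tau^{12}$. Let $k'$ be the first index with $t_{k'}-t_k\ge\tau^2$. Then $t_{k'}-t_k\le2\tau^2$.

Suppose $k<l\le k'$ and $\|\mathbf x_j-\mathbf p\|\le\tau$ for $k\le j<l$. Summing (15) and using (14) gives
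$$\|\mathbf x_l-\mathbf p\|^2+\sum_{j=k}^{l-1}\Big(\tfrac12e_j^2+\alpha_j[\Psi_j]_+\Big)\le C\tau^6+\sum_{j=k}^{l-1}\alpha_j[-\Psi_j]_+^{1/2}.\tag{18}$$
Since $|\Psi_j|\le C\tau$, the right side is at most $C\tau^{5/2}\le\tau^2$. By induction, the run stays within $\tau$ of $\mathbf p$ up to time $k'$, and (18) holds for $l=k'$.

If $j\geq k$ is not good, Lemma IV.3(c) gives
$$\alpha_j=\varepsilon_j^{12M}\varepsilon_j^{MJ}\le\tau^{12}d_j^J\le C\tau^{12}\sum_{i=j}^{j+B-1}e_i^2.$$
Sum this bound using (18), and use $\alpha_j\le\tau^{12}$ for the last $B$ indices. We obtain
$$\sum_{k\le j<k',\ j\text{ not good}}\alpha_j\le C\tau^{12}.\tag{19}$$

If some good $l\in(k,k')$ satisfies $F_l\le F_k$, we are done. Otherwise, every good $j\in[k,k')$ satisfies $\Psi_j\ge\Psi_k\ge-C\tau^{12}$. Then (18) and (19) give
$$\sum_{j=k}^{k'-1}\alpha_j[\Psi_j]_+\le C\tau^6.$$
By (19), the good indices $j<k'$ with $t_j-t_k\ge\tau^2/2$ have total step-size at least $\tau^2/4$. One of them, say $l$, therefore satisfies $\Psi_l\le C\tau^4$. Hence
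$$F_l-F_k\le C\tau^4\le\tau^3/2\le\varepsilon(t_l-t_k).\qquad∎$$

We are ready to prove convergence of the whole sequence.

**Theorem IV.1.** *Suppose Assumptions III.1–III.3 hold. There are $\beta,\delta_0>0$, depending only on the data of (3), $\eta$ and $B$, with the following property. If $\sum_k\alpha_k^{1+\beta}<\infty$ and a run satisfies*
$$\alpha_{k_0}\le\delta_0\quad\text{and}\quad D_{k_0}\le\delta_0\qquad\text{for some }k_0,\tag{20}$$
*then there is $x^*\in X$ such that $x_{i,k}\to x^*$ for every $i$. Moreover,*
$$\sum_kD_k^2<\infty,\qquad\sum_k\alpha_k\,|F(\mathbf x_k)-f(x^*)|<\infty.$$
*If all $X_i$ are convex, Assumptions III.1–III.3 alone imply $\liminf_kD_k=0$, so (20) holds for every run.*

*Proof.* Take $\beta$ as above and let $\Gamma=\sum_k\alpha_k^{1+\beta}=\sum_k\alpha_k\varepsilon_k^{1/4}$. By Lemma IV.3(c), we can choose $\delta_0$ so that (20) implies
$$\varepsilon:=\max\{\varepsilon_{k_0},d_{k_0}^{1/M}\}\le\bar\varepsilon.$$
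Proposition IV.3 gives a good index $k_1$. Applying it repeatedly, with parameter $\varepsilon_{k_i}$ at time $k_i$, gives good indices $k_1<k_2<\cdots$. Put $\Delta_i=t_{k_{i+1}}-t_{k_i}\le1$. For $i\geq1$ and $k_i\le j\le k_{i+1}$,
$$d_j\le\varepsilon_{k_i},\qquad|F_j-F_{k_i}|\le C\varepsilon_{k_i},\qquad F_{k_{i+1}}\le F_{k_i}+\varepsilon_{k_i}\Delta_i.\tag{21}$$
For $\lambda\ge1/4$, monotonicity of the step-sizes gives
$$\varepsilon_{k_i}^\lambda\Delta_i\le\varepsilon_{k_i}^\lambda-\varepsilon_{k_{i+1}}^\lambda+\sum_{j=k_i}^{k_{i+1}-1}\alpha_j\varepsilon_j^\lambda.$$
Consequently,
$$\sum_{i'\ge i}\varepsilon_{k_{i'}}^\lambda\Delta_{i'}\le\varepsilon_{k_i}^\lambda+\Gamma\varepsilon_{k_i}^{\lambda-1/4}.\tag{22}$$

By (21), $d_k\to0$. By (22) with $\lambda=1$, the increases of the bounded sequence $F_{k_i}$ are summable. Thus $F_k$ converges to some $F_\infty$, and
$$F_\infty-F_j\le C(1+\Gamma)\varepsilon_{k_i}^{1/2}\qquad(k_i\le j\le k_{i+1}).$$
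Using (22) again, now with $\lambda=1/4$, we get
$$\sum_j\alpha_j[F_\infty-F_j]_+^{1/2}<\infty.\tag{23}$$

Take a cluster point of the run. It has the form $\mathbf x^*=(x^*,\dots,x^*)$ with $x^*\in X$ and $f(x^*)=F_\infty$. For $p=x^*$, the error terms
$$\omega_j=\alpha_j[F_\infty-F_j]_+^{1/2}+C\alpha_j^{4/3}$$
in (15) are summable, by (23) and $\beta\le1/3$. Given $\mu\in(0,\rho(x^*)]$, choose $k$ such that $\alpha_k\le\rho(x^*)$ and
$$\|\mathbf x_k-\mathbf x^*\|+\sum_{j\ge k}\omega_j\le\mu^2.$$
Induction using (14) and (15) shows that $\|\mathbf x_j-\mathbf x^*\|\le\mu$ for all $j\ge k$. Hence $\mathbf x_k\to\mathbf x^*$. Summing (15) also gives $\sum e_j^2<\infty$ and $\sum\alpha_j[F_j-F_\infty]_+<\infty$. The two asserted sums are finite by Lemma IV.3(c) and (23).

Finally, let the sets be convex. By (1), $\mathbf x_{k+1}$ is the projection of $\mathbf v_k-\alpha_k\mathbf u_k$ onto $\mathbf X$. For $p\in X$, nonexpansiveness and Lemma IV.3(a) give
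$$\begin{aligned}
\|\mathbf x_{k+1}-\mathbf p\|^2\le{}&\|\mathbf x_k-\mathbf p\|^2-c\|\mathbf y_k\|^2+C\alpha_k^2\\
&-2\alpha_k\big(\langle\mathbf s_k,\mathbf x_k-\mathbf p\rangle+\langle\mathbf u_k,\mathbf v_k-\mathbf p\rangle\big).
\end{aligned}\tag{24}$$
Since $\alpha_k\to0$, this implies $T^{-1}\sum_{k\le T}\|\mathbf y_k\|^2\to0$. Lemma IV.3(b) and (c) then give $\liminf D_k=0$. ∎

**Remark IV.1.** Closed unbounded sets are covered when the run is bounded. It suffices to intersect them with a large ball containing the run and a feasible point in its interior. In particular, bounded unconstrained runs need no condition on the starting point. For $m=1$, $r_1=0$ and no constraint, this recovers the subanalytic case of [4, Corollary 1.2].

We next describe the limit.

**Theorem IV.2.** *Under the hypotheses of Theorem IV.1, there is a vector*
$$\zeta\in\sum_i\big(\partial g_i(x^*)+\partial r_i(x^*)\big)$$
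*with the following properties.*

*(a) There is a finite partition of $X$ into $C^1$ manifolds, depending only on the sets $X_i$ and on $\eta$, such that $\zeta$ is orthogonal at $x^*$ to the manifold containing $x^*$.*

*(b) If all $X_i$ are convex, then $-\zeta\in N_X(x^*)$.*

*(c) Suppose that near $x^*$ each $X_i$ is described by finitely many $C^1$ inequalities $c_{ij}\le0$, and that some $w$ satisfies $\langle\nabla c_{ij}(x^*),w\rangle<0$ for all active constraints. Then $-\zeta$ is a nonnegative combination of the active gradients.*

*Proof.* Let $\zeta_k=\sum_i(s_{i,k}+u_{i,k})$, and let $\zeta$ be a cluster point of the averages $t_{T+1}^{-1}\sum_{k\le T}\alpha_k\zeta_k$. Clarke subdifferentials are convex, compact and upper semicontinuous, so $\zeta$ belongs to the stated sum. Below, *averaging* means summing over $k$, dividing by $t_{T+1}$, and passing to the limit along this subsequence.

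(a) Apply Proposition IV.1 to the test formed only by $\mathcal T_*$ and the components of $\mathbf z-\mathbf p$. Partition $X$ into $C^1$ manifolds on which the resulting bound $K$ is continuous. This construction does not involve the costs.

Let $S$ be the manifold containing $x^*$. For $p\in S$ near $x^*$, we have $K(p)\le K_0$ with $K_0$ fixed. Take such a point $p\ne x^*$ and put $\mu=\|\mathbf x^*-\mathbf p\|$. Since $e_k\to0$, (12) and (16) give, as $k\to\infty$,
$$V_p(\mathbf x_k)-V_p(\mathbf x_{k+1})\ge\alpha_k\big(\langle\zeta_k,x^*-p\rangle\,\ell(\mu)-CK_0\mu-o(1)\big).$$
Averaging yields $\langle\zeta,x^*-p\rangle\le CK_0\mu/\ell(\mu)$. Let $p\to x^*$ within $S$ along any tangent direction $w$. Then $\langle\zeta,w\rangle\ge0$, and the same holds for $-w$.

(b) Averaging (24) gives $\langle\zeta,p-x^*\rangle\ge0$ for all $p\in X$.

(c) Near $x^*$, the cone $N_{X_i}$ is generated by the active gradients [16, Theorem 6.14]. For any $w$ as in the statement, we therefore have $\langle\nu_{i,k},w\rangle\le0$ for large $k$. Double stochasticity gives
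$$\sum_i(x_{i,k}-x_{i,k+1})=\alpha_k\zeta_k+\sum_i\nu_{i,k}.$$
Taking the inner product with $w$ and averaging yields $\langle\zeta,w\rangle\ge0$. By continuity this extends to directions satisfying the non-strict inequalities. Farkas' lemma completes the proof. ∎

**Remark IV.2.** Parts (a) and (b) need no constraint qualification. Part (a) is weaker than stationarity with respect to $N_X$, and it gives no information at the finitely many zero-dimensional manifolds of the partition. Near a local minimizer, however, more can be said for arbitrary sets.

**Theorem IV.3.** *Suppose Assumptions III.1–III.3 hold, let $\beta$ be as in Theorem IV.1, and let $x^\circ$ be a local minimizer of (3), not necessarily isolated. For every $\mu>0$ there is $\delta>0$ such that, if $\|\mathbf x_1-\mathbf x^\circ\|\le\delta$ and $\sum_k\alpha_k^{1+\beta}\le\delta$, then all agents stay within $\mu$ of $x^\circ$ and converge to one local minimizer with value $f(x^\circ)$.*

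*Proof.* Decrease $\mu$ so that $\mu\le\rho(x^\circ)$ and $x^\circ$ minimizes $f$ over the points of $X$ within distance $3\mu$. Whenever $\|\mathbf x_k-\mathbf x^\circ\|\le\mu$, comparison with a nearest feasible consensus point gives $f(x^\circ)-F_k\le Cd_k$.

For small $\delta$, the proof of Theorem IV.1 applies with $k_0=1$. Its first application of Proposition IV.3, together with (21) and (22), gives
$$\sum_k\alpha_kd_k^{1/2}\le\varepsilon^{1/2}+\varepsilon_1^{1/2}+\Gamma.$$
This bound and $\sum\alpha_k^{4/3}$ tend to zero with $\delta$. Induction using (14) and (15) with $p=x^\circ$ therefore keeps the run within $\mu$ of $\mathbf x^\circ$. It also gives $\sum\alpha_k[F_k-f(x^\circ)]_+<\infty$. Hence the limit satisfies $f(x^*)\le f(x^\circ)$, and so it is a local minimizer with the same value. ∎

## V. Example

This section shows that the step-size condition cannot be weakened. Without a constraint qualification, the squared disagreement can be of order $\alpha_k^{1+\beta}$ with $\beta$ arbitrarily small. A switching network can convert it into motion along the set of minimizers. Related summability conditions appear in the convex theory of penalty methods [23].

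**Theorem V.1.** *Let the step-sizes satisfy Assumption III.3, and suppose $\sum_k\alpha_k^{1+\beta}=\infty$ for some $\beta>0$. There are three compact convex semialgebraic sets in $\mathbb R^3$ with nonempty intersection, linear costs, and symmetric matrices satisfying Assumption III.2 with $\eta=1/2$ and $B=4$, such that in some run of (4) no agent converges.*

*Proof.* Choose an even integer $\kappa\ge2$ with $1/(2\kappa-1)\le\beta$. Use coordinates $(\theta,\sigma,z)$ on $Q=[1,2]\times[-1,1]^2$, and put
$$\varphi_2=\frac{\sigma^\kappa}{\theta},\qquad\varphi_3=\frac{\sigma^\kappa}{3-\theta},$$
$$X_1=Q\cap\{z\le0\},\qquad X_j=Q\cap\{z\ge\varphi_j\}\quad(j=2,3).$$
Each $\varphi_j$ is the square of a nonnegative convex function divided by a positive affine function, so the sets are convex. Their intersection is the segment $\sigma=z=0$.

Fix a small $\sigma_0>0$. Let $g_1=-\lambda\sigma$, where $\lambda\alpha_1=\sigma_0^{2\kappa-1}/3$, and let the other costs and all regularizers vanish. Write $b_k=\lambda\alpha_k$ and $w_i=(\theta_i,\sigma_i)$, and let $\bar w=(\bar\theta,\bar\sigma)$ be the mean of the $w_i$. Start from $w_i=(3/2,\sigma_0)$, $z_1=0$ and $z_j=\varphi_j(w_j)$.

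At each iteration, agent 1 averages with one agent $j\in\{2,3\}$, with weights $1/2$, and the other agent stays in place. Repeat the pattern $j=2,2,3$ until $\bar\theta\ge1.6$ at the end of a pattern. Then repeat $j=3,3,2$ until $\bar\theta\le1.4$, and continue alternating. Any four consecutive iterations use both edges.

Below, $o(1)$ tends to zero with $\sigma_0$, uniformly in $k$. We show by induction that $z_1=0$, $z_j=\varphi_j(w_j)$ for $j=2,3$, and
$$\begin{gathered}
\bar\theta\in[1.39,1.61],\qquad0<\bar\sigma\le2\sigma_0,\\
b_k\le2\kappa\bar\sigma^{2\kappa-1},\qquad\max_i\|w_i-\bar w\|\le C_1\bar\sigma^{2\kappa-1},
\end{gathered}\tag{25}$$
where $C_1$ depends only on $\kappa$.

After averaging, both active agents hold $(\hat w,\hat z)$, where
$$\hat w=\tfrac12\big(w_1+w_j+(0,b_k)\big),\qquad\hat z=\tfrac12\varphi_j(w_j).$$
Agent 1 moves to $(\hat w,0)$. By (25), $\hat z<\varphi_j(\hat w)=O(\bar\sigma^\kappa)$. The projection onto $X_j$ therefore moves the point by $O(\bar\sigma^\kappa)=o(1)\bar\sigma$ and lands on the graph of $\varphi_j$ in the interior of $Q$. Its optimality condition is
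$$w_j^+=\hat w-\big(\varphi_j(w_j^+)-\hat z\big)\nabla\varphi_j(w_j^+).$$
Put $\vartheta=\bar\theta$ for $j=2$ and $\vartheta=3-\bar\theta$ for $j=3$. Then
$$\begin{aligned}
3(\bar\theta^+-\bar\theta)&=(-1)^j\big(\tfrac12+o(1)\big)\bar\sigma^{2\kappa}/\vartheta^3,\\
3(\bar\sigma^+-\bar\sigma)&=b_k-\big(\tfrac\kappa2+o(1)\big)\bar\sigma^{2\kappa-1}/\vartheta^2.
\end{aligned}\tag{26}$$

In particular, $\bar\sigma^+=(1+o(1))\bar\sigma$. Moreover, $\bar\sigma$ decreases when $\bar\sigma\ge\sigma_0$, and it increases when $b_k\ge\kappa\bar\sigma^{2\kappa-1}$. Since $b_k$ is non-increasing, the second and third bounds in (25) are preserved.

The vectors $w_i$ follow the linear averaging iteration with perturbations at most $C\bar\sigma^{2\kappa-1}$, where $C$ is independent of $C_1$ for small $\sigma_0$. Products of the averaging matrices contract disagreement at a fixed geometric rate [8], whereas $\bar\sigma$ changes by a factor $1+o(1)$ per iteration. Summing the geometric series gives the last bound in (25).

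For $\bar\theta\in[1.39,1.61]$, we have $2/\bar\theta^3-1/(3-\bar\theta)^3>0.1$. By (26), the pattern $2,2,3$ increases $\bar\theta$ by at least $c\bar\sigma^{2\kappa}$. Symmetrically, the pattern $3,3,2$ decreases it by at least that amount. Each single change is $o(1)$, so the switching rule preserves the first bound in (25). This completes the induction.

Finally, (25) gives $\bar\sigma^{2\kappa}\ge c\,b_k^{1+1/(2\kappa-1)}$, and this sequence is not summable. Every phase therefore ends, and $\bar\theta$ crosses $[1.4,1.6]$ infinitely often. Since $|\theta_i-\bar\theta|=o(1)$, no agent converges. ∎

Theorems IV.1 and V.1 together give the characterization.

**Theorem V.2.** *For step-sizes satisfying Assumption III.3, the following are equivalent.*

*(a) $\sum_k\alpha_k^{1+\beta}<\infty$ for every $\beta>0$.*

*(b) For every problem and network satisfying Assumptions III.1 and III.2, every run with $\liminf_kD_k=0$ converges to a common feasible point.*

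*(c) For every such problem with convex sets $X_i$, and every such network, every run converges to a common feasible point.*

*Proof.* The first part of Theorem IV.1 shows that (a) implies (b). Its last assertion shows that (b) implies (c). Theorem V.1 shows that (c) implies (a). ∎

## VI. Conclusion

For locally Lipschitz subanalytic costs and compact subanalytic private sets, this paper has determined which non-summable step-sizes decreasing to zero make the distributed proximal subgradient algorithm converge once it is near consensus. Over uniformly connected doubly stochastic networks, they are exactly those with $\sum\alpha_k^{1+\beta}<\infty$ for all $\beta>0$. Neither convexity nor a constraint qualification is needed. The exponent and the consensus threshold for a given problem come from subanalytic geometry and are not explicit. Computing them for structured problems, and allowing stochastic subgradients, are left for future work.

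## References

[1] X. Jiang, X. Zeng, J. Sun, and J. Chen, "Distributed proximal gradient algorithm for non-smooth non-convex optimization over time-varying networks," arXiv:2103.02271, 2021.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming*, vol. 137, 2013.

[3] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Foundations of Computational Mathematics*, vol. 20, 2020.

[4] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," arXiv:2511.06868, 2025.

[5] E. Chzhen and S. Schechtman, "On convergence rates of subgradient descent on semialgebraic functions," arXiv:2604.17060, 2026.

[6] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Transversality and alternating projections for nonconvex sets," *Foundations of Computational Mathematics*, vol. 15, 2015.

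[7] D. Noll and A. Rondepierre, "On local convergence of the method of alternating projections," *Foundations of Computational Mathematics*, vol. 16, 2016.

[8] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[9] S. Lee and A. Nedić, "Distributed random projection algorithm for convex optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 7, 2013.

[10] P. Bianchi and J. Jakubowicz, "Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[11] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, 2016.

[12] B. Swenson, R. Murray, H. V. Poor, and S. Kar, "Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima," *Journal of Machine Learning Research*, vol. 23, 2022.

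[13] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," *IEEE Transactions on Signal Processing*, vol. 66, 2018.

[14] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *Journal of Mathematical Analysis and Applications*, vol. 350, 2009.

[15] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Annales Scientifiques de l'École Normale Supérieure*, vol. 27, 1994.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.

[18] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM Journal on Optimization*, vol. 18, 2007.

[19] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Annales de l'Institut Fourier*, vol. 47, 1997.

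[20] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Mathematical Journal*, vol. 156, 2011; arXiv:0911.4373.

[21] K. Kurdyka and W. Pawłucki, "Subanalytic version of Whitney's extension theorem," *Studia Mathematica*, vol. 124, 1997.

[22] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[23] H. Attouch, M.-O. Czarnecki, and J. Peypouquet, "Prox-penalization and splitting methods for constrained variational problems," *SIAM Journal on Optimization*, vol. 21, 2011.
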